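# Jeffreys priors for location-scale mixtures: a short proof of posterior improperness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grazian and Robert stated that the Jeffreys prior of a finite mixture of location-scale distributions gives an improper posterior when all the parameters are unknown. We prove this in about a page, for any number $k\ge2$ of components, any sample, and any component densities for which the prior is defined. No entry of the Fisher information matrix is evaluated. Once the components are separated, the Cauchy–Schwarz and triangle inequalities bound the prior from below by a function that does not involve the locations. We also correct a related claim on two-component mixtures, and determine the samples for which the hierarchical prior of the same authors gives a proper posterior.

## 1. Introduction

Improper priors are a long-standing source of trouble for the location-scale mixture

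$$
g(x|\theta)=\sum_{\ell=1}^k \frac{p_\ell}{\sigma_\ell}\,f_\ell\!\left(\frac{x-\mu_\ell}{\sigma_\ell}\right),\qquad \sum_{\ell=1}^k p_\ell=1,\qquad k\ge 2. \tag{1}
$$

One component may account for the whole sample, so that independent improper priors on the components remain improper after updating (Diebolt and Robert, 1994; Wasserman, 2000). This argument does not settle the case of the Jeffreys prior, which ties the components together through a determinant with no closed form.

Grazian and Robert (2018, Theorem 3.1; see also their 2015 preprint) state that the Jeffreys posterior is nevertheless improper when all the parameters of (1) are unknown. Their argument is written for two Gaussian components, and its extension to other cases is only indicated. It replaces the determinant with the product of the five diagonal entries and examines the resulting multiple integral. That product is an upper bound on the determinant, whereas a proof of divergence needs a lower bound.

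We supply such a bound by an elementary argument. Two ideas are kept from Grazian and Robert: retaining only the term of the likelihood that assigns every observation to one component, and moving the locations apart, as they do when only the locations are unknown.

Section 2 fixes the setting and reviews related work. Section 3 gives the lower bound and the improperness results. The whole proof of the main result, Theorem 3.1, consists of inequality (3), Lemma 3.1 and Appendix B. Section 4 treats the hierarchical alternative and is not needed for the main result. Section 5 concludes.

## 2. Jeffreys priors for location-scale mixtures

The parameter of (1) is
$$\theta=(p_1,\dots,p_{k-1},\mu_1,\dots,\mu_k,\sigma_1,\dots,\sigma_k),$$
with all $k$ weights and all scales positive. The Jeffreys prior is

$$
\pi^J(\theta)=\{\det I(\theta)\}^{1/2},\qquad I(\theta)=\int_{\{g>0\}}\frac{\nabla g\,\nabla g^{\mathsf T}}{g}\,dx, \tag{2}
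$$

where $\nabla$ is the gradient in $\theta$. Under the usual regularity conditions, $I(\theta)$ is also minus the expected Hessian of $\log g$.

We assume only that (2) makes sense: the densities $f_\ell$ are locally absolutely continuous and $I(\theta)$ is finite. They may differ from one another, and they need not be symmetric, be positive everywhere or have any moments.

Given a sample $x_1,\dots,x_n$ with likelihood $L(\theta)=\prod_i g(x_i|\theta)$, the posterior is improper when $\int L\,\pi^J\,d\theta=\infty$. This integral is invariant under smooth reparametrization. In particular, nothing changes if (1) is written with a reference location and scale, as in Mengersen and Robert (1996) and Grazian and Robert (2018).

Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$ for the norm of $L^1(\mathbb R)$. The derivative of a nonnegative function vanishes at each zero where it exists, so $\nabla g=0$ almost everywhere on $\{g=0\}$. Since $\int g=1$, the Cauchy–Schwarz inequality gives

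$$
a^{\mathsf T}I(\theta)\,a\ \ge\ \|a\cdot\nabla g\|_1^2,\qquad a\in\mathbb R^{3k-1}. \tag{3}
$$

This standard inequality removes the mixture density from the denominator, which is what makes (2) intractable.

Earlier studies of $I(\theta)$ often compare it with the information of the complete model, in which the allocations are observed. The comparison gives an upper bound, and hence a proper prior when only the weights are unknown (Grazian and Robert, 2018; Fonseca et al., 2019; see also Bernardo and Girón, 1988).

The closest result we know in the other direction is due to Cortés Oyarce and Petrache (2026, Theorem 6.3), in a study of curvature. They consider Gaussian components, with weights bounded below and variances in a compact range, and show that the two matrices become exponentially close as the means separate. The Gaussian case of Theorem 3.1 could be deduced from their result, which rests on estimates of Gaussian overlap integrals and scores. Inequality (3) avoids both these estimates and the complete model.

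## 3. Characterization of the Jeffreys prior and of its posterior

### 3.1 Separated components

Let $D$ be the diagonal matrix whose entry is $1$ for each of the $k-1$ free weights and $p_\ell/\sigma_\ell$ for each of $\mu_\ell$ and $\sigma_\ell$.

**Lemma 3.1.** *There are constants $c,R>0$, depending only on $f_1,\dots,f_k$, with the following property. Whenever the intervals $A_\ell=[\mu_\ell-R\sigma_\ell,\ \mu_\ell+R\sigma_\ell]$ are pairwise disjoint,*

$$
a^{\mathsf T}I(\theta)\,a\ge c^2|Da|^2\quad\text{for all }a\in\mathbb R^{3k-1}, \tag{4}
$$

*and consequently*

$$
\pi^J(\theta)\ \ge\ c^{3k-1}\prod_{\ell=1}^k\frac{p_\ell^2}{\sigma_\ell^2}. \tag{5}
$$

*Proof.* Denote the coordinates of $a$ by $\dot p_\ell,\dot\mu_\ell,\dot\sigma_\ell$, and put $\dot p_k=-\sum_{\ell<k}\dot p_\ell$. Differentiating (1) gives

$$
a\cdot\nabla g=\sum_{\ell=1}^k u_\ell,\qquad u_\ell(x)=\frac1{\sigma_\ell}\,b_\ell\cdot\psi_\ell\!\left(\frac{x-\mu_\ell}{\sigma_\ell}\right),
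$$

where

$$
b_\ell=\Big(\dot p_\ell,\ \frac{p_\ell}{\sigma_\ell}\dot\mu_\ell,\ \frac{p_\ell}{\sigma_\ell}\dot\sigma_\ell\Big),\qquad \psi_\ell(z)=\big(f_\ell(z),\ -f_\ell'(z),\ -(zf_\ell(z))'\big).
$$

The three coordinates of $\psi_\ell$ are integrable: the first is a density, and the other two are covered by (3) in the directions $\mu_\ell$ and $\sigma_\ell$.

They are also linearly independent. Suppose that $(\alpha,\beta,\gamma)\cdot\psi_\ell=0$ almost everywhere. Then $w(z)=(\beta+\gamma z)f_\ell(z)$ satisfies $w'=\alpha f_\ell$, so $w$ is monotone. A nonzero monotone function stays away from zero on a half-line, whereas $w(z)/(1+|z|)$ is integrable. Hence $w=0$, which forces $\alpha=\beta=\gamma=0$.

Thus $b\mapsto\|b\cdot\psi_\ell\|_1$ is a norm on $\mathbb R^3$. We can therefore choose first $c>0$ and then $R>0$ so that, for all $\ell$ and $b$,

$$
\|b\cdot\psi_\ell\|_1\ge 3c\,|b|,\qquad \int_{|z|>R}|\psi_\ell(z)|\,dz\le c .
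$$

By the substitution $z=(x-\mu_\ell)/\sigma_\ell$, the integral of $|u_\ell|$ is at most $c|b_\ell|$ outside $A_\ell$ and at least $2c|b_\ell|$ on $A_\ell$. When the $A_\ell$ are disjoint, the triangle inequality gives

$$
\Big\|\sum_\ell u_\ell\Big\|_1\ \ge\ \sum_\ell\int_{A_\ell}|u_\ell|-\sum_\ell\int_{A_\ell^c}|u_\ell|\ \ge\ c\sum_\ell|b_\ell|\ \ge\ c\,|Da| .
$$

Together with (3), this proves (4). All the eigenvalues of $D^{-1}I(\theta)D^{-1}$ are then at least $c^2$, which gives (5). $\square$

The last display is the classical estimate for functions with almost disjoint supports (see, e.g., Rosenthal, 1970). Deriving an $L^1$ bound from the linear independence of a density and its derivatives is familiar from work on identifiability (Chen, 1995; Ho and Nguyen, 2015). Here independence is needed only within each component, where it is automatic, so no identifiability assumption is made.

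### 3.2 Locations unknown, or all the parameters unknown

The right side of (5) does not involve the locations. The likelihood is bounded below by the contribution of the first component,

$$
L(\theta)\ \ge\ L_1:=\prod_{i=1}^n\frac{p_1}{\sigma_1}\,f_1\!\left(\frac{x_i-\mu_1}{\sigma_1}\right), \tag{6}
$$

which does not involve $\mu_k$ either. The posterior density therefore fails to decay as $\mu_k\to\infty$.

We begin with known weights and scales. The Jeffreys prior is then built from the location block of $I(\theta)$.

**Lemma 3.2.** *Suppose that $f_1$ is positive everywhere and that only the locations of (1) are unknown. Then the Jeffreys posterior is improper for every $k\ge2$ and every sample.*

The proof is in Appendix A. For $k>2$ this agrees with Lemma 3.4 of Grazian and Robert (2018). For $k=2$ it contradicts their Lemma 3.3, which asserts properness. The discrepancy comes from their Appendix D, where
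$$\int_{\mathbb R}\exp\Big\{-\frac12\sum_j(x_j-\mu_1-\delta)^2\Big\}\,d\mu_1$$
is found to decay like $\exp\{-(n-1)\delta^2/2\}$. Translating $\mu_1$ shows that this integral does not depend on $\delta$.

We now come to the main result.

**Theorem 3.1.** *Suppose that all the weights, locations and scales of (1) are unknown. Then the Jeffreys posterior is improper for every $k\ge2$ and every sample $x_1,\dots,x_n$.*

The proof, in Appendix B, multiplies (5) by (6) and integrates over $\mu_k$.

The same bounds confirm the source of divergence suggested by Grazian and Robert. If $A_1,\dots,A_{k-1}$ are disjoint and $\mu_k$ lies outside them, then (5) holds for all small $\sigma_k$, and its factor $\sigma_k^{-2}$ is not integrable at zero.

## 4. The hierarchical alternative to the Jeffreys prior

For Gaussian components, Grazian and Robert (2018) propose a hierarchical prior. We use the scaling and the density for $\sigma_\ell$ given in their Appendix H:

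$$
\begin{aligned}
\mu_\ell\,|\,\mu_0,\zeta_0&\sim\mathcal N(\mu_0,\zeta_0^2), &\qquad \pi(\sigma_\ell|\zeta_0)&=\tfrac12\min\{1/\zeta_0,\ \zeta_0/\sigma_\ell^2\},\\
p\,|\,\mu,\sigma&\sim\pi^J(p|\mu,\sigma), & \pi(\mu_0,\zeta_0)&=1/\zeta_0 .
\end{aligned} \tag{7}
$$

The locations and scales are independent given $(\mu_0,\zeta_0)$, and $\pi^J(p|\mu,\sigma)$ is the normalized Jeffreys prior of the weights. Their Theorem 4.1 states that the posterior is proper. This requires a condition on the sample, which holds almost surely when $n\ge2$.

**Theorem 4.1.** *For a Gaussian mixture with prior (7), the posterior is proper if and only if $n\ge2$ and the observations are pairwise distinct.*

The proof is in Appendix C. It reduces the sample to two observations and then uses a change of variables found in Berger et al. (1998). Kamary et al. (2018) give a closely related properness result for another parametrization. That ties can destroy properness is known from other models (Fernández and Steel, 1999).

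## 5. Conclusion

The Jeffreys prior fails for location-scale mixtures for the same reason as independent improper priors: a component that receives no observation carries infinite prior mass. The dependence created by the determinant does not prevent this because, for separated components, the prior dominates the product (5). Neither the shape of the components nor their number plays any part in the argument.

## Notes

Numbered statements and appendices of Grazian and Robert (2018) are cited from the arXiv version.

## Supplementary Material

### Appendix A: Proof of Lemma 3.2

*If $f_1>0$ and only the locations are unknown, the Jeffreys posterior is improper.*

*Proof.* Apply (4) to vectors $a$ whose weight and scale coordinates vanish. This shows that the prior is at least $c^k\prod_\ell p_\ell/\sigma_\ell$ when the $A_\ell$ are disjoint.

The values of $(\mu_1,\dots,\mu_{k-1})$ for which $A_1,\dots,A_{k-1}$ are disjoint form a nonempty open set. For each such value and all large $\mu_k$, the unnormalized posterior density is at least $L_1c^k\prod_\ell p_\ell/\sigma_\ell$. This bound is positive and does not depend on $\mu_k$, so the integral over $\mu_k$ is infinite. By Tonelli's theorem, so is the total mass. $\square$

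### Appendix B: Proof of Theorem 3.1

*If all the parameters of (1) are unknown, the Jeffreys posterior is improper.*

*Proof.* Write $\theta=(\eta,\mu_k)$. Let $U$ be the set of $\eta$ for which $L_1>0$ and $A_1,\dots,A_{k-1}$ are pairwise disjoint. It is open, because $f_1$ is continuous and the intervals are compact.

It is also nonempty. Choose $z_0$ with $f_1(z_0)>0$ and set $\mu_1=-\sigma_1z_0$. Take $\sigma_1$ so large that $f_1(z_0+x_i/\sigma_1)>0$ for all $i$, and then place $A_2,\dots,A_{k-1}$ successively to the right of $A_1$.

Fix $\eta\in U$. For all large $\mu_k$ the $k$ intervals are disjoint, so (5) and (6) give

$$
L(\theta)\,\pi^J(\theta)\ \ge\ L_1\,c^{3k-1}\prod_{\ell=1}^k\frac{p_\ell^2}{\sigma_\ell^2}.
$$

The right side is positive and does not depend on $\mu_k$. Hence $\int L\,\pi^J\,d\mu_k=\infty$ for every $\eta\in U$, and Tonelli's theorem gives $\int L\,\pi^J\,d\theta=\infty$. $\square$

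### Appendix C: Proof of Theorem 4.1

*Under (7), the posterior is proper exactly when $n\ge2$ and the sample has no ties.*

*Proof.* Let $\phi_\ell$ be the $\mathcal N(\mu_\ell,\sigma_\ell^2)$ density and $I_p$ the weight block of $I(\theta)$. The Cauchy–Schwarz inequality gives
$$\Big(\sum_\ell\dot p_\ell\phi_\ell\Big)^2\le g\sum_\ell\frac{\dot p_\ell^2\,\phi_\ell}{p_\ell}.$$
So $I_p$ is dominated by the multinomial information, and $(\det I_p)^{1/2}\le\prod_\ell p_\ell^{-1/2}$, as Grazian and Robert observed. The normalizing constant $\int(\det I_p)^{1/2}dp$ is thus bounded uniformly in $(\mu,\sigma)$. It is positive for almost all $(\mu,\sigma)$, since distinct Gaussian densities are linearly independent.

*Sufficiency.* Let $\mathbb E$ denote expectation over $(\mu,\sigma)$ given $(\mu_0,\zeta_0)$. Bound each weight in the likelihood by one, integrate out $p$, and expand the product. It then suffices to show, for each allocation $(\ell_1,\dots,\ell_n)$, that $Q=\mathbb E\prod_i\phi_{\ell_i}(x_i)$ is integrable against $d\mu_0\,d\zeta_0/\zeta_0$.

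Let $d=\min_{i\ne j}|x_i-x_j|>0$. A density $h$ that is symmetric and unimodal about $m$ satisfies $h(x)\le1/(2|x-m|)$, so it exceeds $1/d$ at no more than one observation. Hence, for any set $S$ of indices and $1\le s\le|S|$,

$$
\prod_{i\in S}h(x_i)\ \le\ d^{\,s-|S|}\sum_{T\subseteq S,\ |T|=s}\ \prod_{i\in T}h(x_i). \tag{8}
$$

If the allocation uses a single component, apply (8) to that component with $s=2$.

Otherwise, apply (8) with $s=1$ to each component used, and take expectations. By independence, this leaves products of at least two factors $M(x_i)$ with distinct indices, where $M=\mathbb E\phi_1$. The density $M$ is a mixture of Gaussians centred at $\mu_0$, so (8) applies to it with $s=2$. Moreover, $M(x_i)M(x_j)=\mathbb E[\phi_1(x_i)\phi_2(x_j)]$.

In both cases, $Q$ is at most a constant times a finite sum of terms

$$
\mathbb E[\phi_\ell(x_i)\phi_{\ell'}(x_j)]=\frac1{\zeta_0^2}\,H\!\left(\frac{x_i-\mu_0}{\zeta_0},\frac{x_j-\mu_0}{\zeta_0}\right),\qquad i\ne j,
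$$

where $H$ is a probability density on $\mathbb R^2$ that depends only on whether $\ell=\ell'$. The map from $(\mu_0,\zeta_0)$ to the two arguments of $H$ is injective, with Jacobian $|x_i-x_j|/\zeta_0^3$. Each term therefore has integral at most $1/|x_i-x_j|$ against $d\mu_0\,d\zeta_0/\zeta_0$.

*Necessity.* Suppose that $n=1$. The law of the weights depends on the locations only through their differences, so $\mu_0$ is a location parameter for $x_1$ given $\zeta_0$. Integrating over $\mu_0$ leaves $\int_0^\infty d\zeta_0/\zeta_0=\infty$.

Suppose next that $x_1=x_2$. Confine all the variables except $(\mu_k,\sigma_k)$ to a small closed ball inside their domain, on which $A_1,\dots,A_{k-1}$ are disjoint and avoid $x_1$. For small $\varepsilon$, all $k$ intervals are disjoint on the region $|\mu_k-x_1|<\sigma_k<\varepsilon$.

On this region (4) gives $(\det I_p)^{1/2}\ge c^{k-1}$, so the joint prior density is bounded away from zero. The likelihood satisfies

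$$
L\ \ge\ \{p_k\phi_k(x_1)\}^2\prod_{i>2}p_1\phi_1(x_i)\ \ge\ C\sigma_k^{-2}
$$

for some $C>0$. Integrating over $\mu_k$ and then over $\sigma_k$ gives a positive multiple of $\int_0^\varepsilon d\sigma_k/\sigma_k=\infty$. $\square$
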